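\documentclass[a4paper,UKenglish]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Pt}{\mathit{Pt}}
\newcommand{\Par}{\mathit{Par}}
\newcommand{\Piece}{\mathit{Piece}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\sd}{\mathrel{\triangleleft}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\title{One Atom or Two: Decision Problems for\\
Lattice Tree Automata over Convex Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
{\it Lattice Tree Automata} (LTA) represent infinite sets of terms whose
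data are atoms of a lattice. Their transitions may apply operations to
lattice elements. A fixpoint computation, called evaluation, adds the
results to the language.

Evaluation need not terminate, so it is cut short by a widening. This
leaves two questions. What can be decided about the language before it is
widened? And does it matter that the data are atoms?

We answer both for rational convex polyhedra with sum, difference and join
(without meet). Membership is decidable, and is polynomial-time equivalent
to existential Presburger arithmetic with divisibility. It is therefore
NEXP-complete, and it is NP-complete in every fixed dimension. The same
holds for non-emptiness of the intersection of two languages. The
restriction to atoms is essential: for one fixed automaton, it is
undecidable whether the join of two given atoms lies below a value of the
automaton. Inclusion of languages is also undecidable in some fixed
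dimension.
\end{abstract}

\section{Introduction}

The verification of an infinite-state system needs a finite description of
infinite sets of states, and a way to test such a description against a set
of bad states. Tree Regular Model Checking uses tree automata for this
purpose. They suit stacks and heaps, but they handle numbers poorly.

In~\cite{GLLM}, Genet, Le Gall, Legay and Murat introduced {\em Lattice
Tree Automata} (LTA) to address this. A leaf transition of an LTA carries
an element of an atomic lattice, and an inner transition may carry an
operation such as $+$, $-$ or the join $\sqcup$. An {\em evaluation} step
applies these operations and records each result as a new leaf transition.
Two design choices complete the model. First, evaluation may run forever,
so it is stopped by a widening. Second, languages are made of terms over
the {\em atoms} of the lattice. The reasons given in~\cite[Sect.~3.1]{GLLM}
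are that atoms are the concrete values, and that splitting a transition
along a partition preserves them.

We ask what happens without the widening, and whether the choice of atoms
then matters. We study the lattice of convex polyhedra of $\QQ^d$, with the
operations $+$, $-$ and $\sqcup$. A state now stands for an infinite family
of polyhedra, and it recognizes the points of their union. Already in the
plane, the integer points of this union need not form a semilinear set
(Section~\ref{sec:example}).

Our first contribution is an exact description of these unions. Up to
auxiliary coordinates set to zero, they are the sets defined by existential
linear formulas with divisibility in which every divisor lies in $[-1,1]$.
Both translations take polynomial time (Theorems~\ref{th:formula}
and~\ref{th:automaton}). It follows that membership, and the test against
an LTA of bad states, are decidable without approximation. They are
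equivalent to existential Presburger arithmetic with divisibility, hence
NEXP-complete by~\cite{LOW,BCP}. In each fixed dimension they are
NP-complete (Theorem~\ref{th:complexity}).

Our second contribution is that decidability stops at one atom. For a fixed
automaton, it is undecidable whether two given points lie in a {\em common}
polyhedron of the family (Theorem~\ref{th:two}). Had languages been defined
over arbitrary lattice elements, or even over segments, membership would
have been undecidable. Finally, we show that universality and inclusion are
undecidable in a fixed dimension (Theorem~\ref{th:univ}). Neither form of
undecidability occurs for intervals, boxes or octagons
(Proposition~\ref{prop:template}). All these results concern the evaluation
of a given automaton. They do not concern the termination of completion by
rewrite rules.

\paragraph{\bf Related Work}
LTA extend the lattice word automata of~\cite{LJ}. To our knowledge, their
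exact evaluation over polyhedra has not been studied. Widening can be
avoided for interval equations~\cite{GS,LS}, and Basu et al.~\cite{BKMN}
solve recursive inequalities built from convex combinations, unions and
geometric joins. In those works each unknown is a single convex set,
whereas a state of an LTA keeps its values apart. For grammars of linear
integer expressions, Hu et al.~\cite{HCDR} do keep values apart, and obtain
semilinear sets. Joins of polyhedra lead outside that class.

The closest problem is that of Fr\"anzle et al.~\cite{FSSW} on multi-priced
timed automata. They also ask whether a point lies in one of infinitely
many polytopes. Carath\'eodory's theorem leads them to bilinear systems over
integers and reals. Their problem is undecidable in general, and they solve
it for at most three observers and in some other restricted cases. We show
that for sums and joins the system can be arranged so that each integer
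unknown is multiplied by a single weight. This gives decidability in every
dimension.

Several ingredients are borrowed. Lemma~\ref{lem:splits} adapts the
basic-solution argument behind the Shapley--Folkman lemma~\cite{Starr} and
the bound on randomization in constrained Markov decision
processes~\cite{Ross}. Replacing the product of a parameter and a transition
count by a divisibility is the method of~\cite{HKOW} for parametric
one-counter automata. Encoding integers by ratios of bounded quantities
appears in~\cite{FSSW}. Theorem~\ref{th:univ} uses G\"odel's
$\beta$-function and the classical definition of multiplication through
least common multiples~\cite{Rob,Lip81}.

\section{Backgrounds}

\paragraph{Convex polyhedra.}
We refer to~\cite{Sch}. Let $\Lambda_d$ be the set of polyhedra
$\{x\in\QQ^d : Ax\le b\}$, with $A$ and $b$ rational, ordered by inclusion.
It is an atomic lattice whose atoms are the points. A non-empty
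$P\in\Lambda_d$ can be written $\conv(V)+\cone(R)$ with $V$ and $R$ finite,
and its recession cone is $\rec(P)=\cone(R)$. The sum $P+P'$ is the
Minkowski sum, $P-P'$ is $P+(-P')$, and
$P\sqcup P'=\conv(V\cup V')+\cone(R\cup R')$. Polyhedra may be given by
constraints or by generators, with numbers in binary. For fixed $d$, either
form is computable from the other in polynomial time.

For a rational $y\ge0$ and a non-empty $P$, we put
\[
y*P \;=\; yP+\rec(P) \;=\; y\conv(V)+\cone(R) \;=\; \{z : Az\le yb\}.
\]
In both representations, $z\in y*P$ is thus an existential linear condition
on $(y,z)$. The generator form gives $1*P=P$ and
\begin{align}
y*(P+P')&=y*P+y*P', \label{eq:sum}\\
y*(P\sqcup P')&=\textstyle\bigcup_{y_1,y_2\ge0,\ y_1+y_2=y}
   \,(y_1*P+y_2*P'), \label{eq:join}\\
y*P+y'*P&=(y+y')*P. \label{eq:group}
\end{align}

\paragraph{Arithmetic and Parikh images.}
An {\em existential Presburger formula} is built with $\wedge$, $\vee$ and
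$\exists$ from linear inequalities over $\ZZ$. An {\em EPAD formula} may
also use divisibilities $s\mid t$ between affine terms. Over $\ZZ$ or $\QQ$,
$s\mid t$ means $t\in\ZZ s$. Negated divisibilities add nothing: $0\nmid t$
means $t\ne0$, the sign of $s$ is irrelevant, and for $s>0$
\begin{equation}\label{eq:nmid}
s\nmid t \iff \exists w\,(0<w<s \wedge s\mid t-w).
\end{equation}
We use four known results.

\begin{fact}[\cite{VSS}, see also \cite{HL}]\label{f:parikh}
From a context-free grammar, one can compute in polynomial time an
existential Presburger formula defining its Parikh image, that is, the set
of letter-count vectors of its words.
\end{fact}

\begin{fact}\label{f:epad}
Truth of EPAD sentences is decidable~\cite{Bel,Lip78}, in NEXP~\cite{LOW},
and NEXP-hard~\cite{BCP}. For fixed $k$, satisfiability of conjunctions with
at most $k$ variables and at most $k$ divisibilities is in NP~\cite{Lip81}.
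\end{fact}

\begin{fact}[{\cite[Prop.~4.1]{HKMMZ}}]\label{f:affine}
Let $A$ and $b$ be integral. If $Au\le b$ has an integral solution, it has
one of the form $Db+e$, where $D$ and $e$ are rational and have size
polynomial in the size of $A$ alone.
\end{fact}

\begin{fact}[\cite{Mat}]\label{f:mrdp}
For every recursively enumerable $S\subseteq\NN$, there is a finite system
of integer polynomial equations in $n_1,\dots,n_k$ such that $\kappa\in S$
iff the system has a solution in $\NN^k$ with $n_1=\kappa$.
\end{fact}

\section{Polyhedral Lattice Tree Automata}

\subsection{Discussion}

An LTA has two ways to combine alternatives. Two transitions $a\to q$ and
$b\to q$ make $q$ recognize the points $a$ and $b$. A join of $a$ and $b$
makes it recognize the whole segment between them. Our results come from
the interplay of the two: cycles of sums produce unbounded integers, and a
join multiplies them by a weight in $[0,1]$.

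The alphabet of~\cite{GLLM} also contains the meet $\sqcap$, which we have
to leave out. With $d=1$, labels in $\NN$ and the operations $+$ and
$\sqcap$, an automaton is a conjunctive grammar over one letter. Emptiness
of such grammars is undecidable~\cite{JO}. Summing with a state that
produces all non-positive integers turns non-emptiness into membership
of~$0$.

\subsection{The Model and its Exact Evaluation}

\begin{definition}[Polyhedral LTA]
An LTA of dimension $d$ is a tuple
$\A=\langle\F_\circ,\Q,\Q_f,\Delta\rangle$. Here $\F_\circ$ is a finite
ranked alphabet of passive symbols, $\Q$ is a finite set of states,
$\Q_f\subseteq\Q$, and $\Delta$ is a finite set of transitions of three
kinds:
\begin{itemize}
\item lambda transitions $\lambda\to q$, with $\lambda\in\Lambda_d$
non-empty;
\item interpreted transitions $q_1+q_2\to q$, $q_1-q_2\to q$ and
$q_1\sqcup q_2\to q$;
\item passive transitions $f(q_1,\dots,q_n)\to q$, with $f\in\F_\circ$.
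\end{itemize}
It is {\em simple} if every label $\lambda$ is a point and every other
transition is a sum or a join.
\end{definition}

A {\em derivation} for $q$ is a finite tree of lambda and interpreted
transitions. Its root has target $q$, and the children of each interpreted
transition have its two arguments as targets. The value
$\val(\theta)\in\Lambda_d$ of a derivation $\theta$ is obtained by applying
the operations to the labels of its leaves.

\begin{definition}[Values, points, language]
Let $\Val(q)$ be the set of values of derivations for $q$, and let
$\Pt(q)\subseteq\QQ^d$ be their union. The state $q$ {\em covers}
$\lambda\in\Lambda_d$ if $\lambda\subseteq P$ for some $P\in\Val(q)$.

The languages $\Lang(\A,q)$ are the least sets of terms over
$\F_\circ\cup\QQ^d$ such that $\Pt(q)\subseteq\Lang(\A,q)$, and
$f(t_1,\dots,t_n)\in\Lang(\A,q)$ whenever $f(q_1,\dots,q_n)\to q$ is a
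passive transition and $t_i\in\Lang(\A,q_i)$ for all $i$. We put
$\Lang(\A)=\bigcup_{q\in\Q_f}\Lang(\A,q)$.
\end{definition}

This is the semantics of~\cite{GLLM} on evaluated terms, when the function
$\mathit{propag}$ of that paper is iterated to its limit without widening.
Indeed, each label that it adds to $q$ belongs to $\Val(q)$. Conversely,
the operations are monotone, so by induction on derivations each element of
$\Val(q)$ lies below a label of $q$ in the limit.

\begin{example}[The fan]\label{ex:fan}
Take the transitions $(1,0)\to p$, $(0,1)\to e$, $p+e\to p$, $(0,0)\to o$
and $o\sqcup p\to g$. The values of $g$ are the segments from $(0,0)$ to
$(1,n)$, for $n\in\NN$. Hence $\Pt(g)$ is the set
\[
G=\{(\mu,\mu n) : 0\le\mu\le1,\ n\in\NN\}.
\]
\end{example}

Differences are easy to remove. Add a state $\bar q$ for each $q$. Copy
every lambda, sum and join transition to the barred states, negating the
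labels. Replace $q_1-q_2\to q$ by $q_1+\bar q_2\to q$ and
$\bar q_1+q_2\to\bar q$. Negation commutes with $+$ and $\sqcup$, so
$\Val(q)$ is unchanged and $\Val(\bar q)=\{-P:P\in\Val(q)\}$. From now on,
we assume that there are no differences.

\section{A Decision Procedure for Atoms}

Example~\ref{ex:fan} suggests the following logic.

\begin{definition}[$\sd$-formulas]
For $s,t\in\QQ$, write $s\sd t$ if $|s|\le1$ and $s\mid t$. A
{\em $\sd$-formula} is built with $\wedge$, $\vee$ and $\exists$ from
$s\le t$, $s<t$ and $s\sd t$, where $s$ and $t$ are affine terms with
rational coefficients. Its variables range over $\QQ$.
\end{definition}

Let $\varphi$ be an EPAD formula. Its {\em scaling} $\varphi^\mu$ is
obtained by replacing every constant term $c$ by $c\mu$ and every $\mid$ by
$\sd$, and by requiring $0<\mu\le1$ and $\mu\sd v$ for every free or bound
variable $v$.

\begin{lemma}[Scaling]\label{lem:scale}
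(1) If $\varphi$ is an existential Presburger formula, then
$\varphi^\mu(y)$ holds iff $0<\mu\le1$ and $y=\mu n$ for a solution $n$ of
$\varphi$. (2) Truth of EPAD sentences and truth of $\sd$-sentences reduce
to each other in polynomial time.
\end{lemma}

\begin{proof}
For any EPAD formula $\varphi$, dividing a satisfying assignment of
$\varphi^\mu$ by $\mu$ gives an integral satisfying assignment of $\varphi$.
Conversely, multiplying a satisfying assignment of $\varphi$ by
$\mu\in(0,1]$ gives one of $\varphi^\mu$, provided that all divisors then
lie in $[-1,1]$. This proviso is empty in (1), and it holds for small $\mu$
in general. So a sentence $\varphi$ is true iff $\exists\mu\,\varphi^\mu$ is.

For the other reduction, replace $s\sd t$ by
$-1\le s\le1\wedge s\mid t$. Write all variables as integers over a common
denominator $N\ge1$, which becomes a new variable. Then multiply both sides
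of each constraint by $N$ and by the denominators of its coefficients.
\qed
\end{proof}

\subsection{Flows}

\begin{definition}[Flow, split]
A {\em $y$-flow} on a derivation is a map $w$ from its nodes to
$\QQ_{\ge0}$, with value $y$ at the root, such that for each node $\nu$ with
children $\nu_1,\nu_2$:
\begin{itemize}
\item $w(\nu_1)=w(\nu_2)=w(\nu)$ if $\nu$ is a sum;
\item $w(\nu_1)+w(\nu_2)=w(\nu)$ if $\nu$ is a join.
\end{itemize}
A {\em flow} is a $1$-flow. A {\em split} is a join whose children both have
positive weight. We put $[w]=\sum_\ell w(\ell)*\lambda_\ell$, where $\ell$
ranges over the leaves and $\lambda_\ell$ is the label of $\ell$.
\end{definition}

A derivation may contain any number of joins, but each single point needs
only $d$ of them to split.

\begin{lemma}[Few splits]\label{lem:splits}
Let $\theta$ be a derivation. Every flow $w$ on $\theta$ satisfies
$[w]\subseteq\val(\theta)$. Every $x\in\val(\theta)$ belongs to $[w]$ for
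some flow $w$ with at most $d$ splits.
\end{lemma}

\begin{proof}
By induction on $\theta$, using (\ref{eq:sum}) and (\ref{eq:join}), the set
$y*\val(\theta)$ is the union of the $[w]$ over all $y$-flows $w$. The case
$y=1$ gives the first claim. It also gives, for $x\in\val(\theta)$, a flow
$w$ with
\begin{equation}\label{eq:x}
x=\rho+\textstyle\sum_\ell w(\ell)\,p_\ell,\qquad
p_\ell\in\lambda_\ell,\quad \rho\in\sum_\ell\rec(\lambda_\ell).
\end{equation}
Keep $\rho$ and the $p_\ell$ fixed. Every flow satisfying (\ref{eq:x}) has
$x\in[w]$. Choose one with the fewest nodes of positive weight, and suppose
that it has more than $d$ splits.

For a split $\nu$ with children $\nu_1,\nu_2$, let $\delta_\nu$ be equal to
$w/w(\nu_1)$ on the subtree at $\nu_1$, to $-w/w(\nu_2)$ on the subtree at
$\nu_2$, and to $0$ elsewhere. This map satisfies the equations at all sums
and joins. It vanishes at the root and wherever $w$ does. The vectors
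$\sum_\ell\delta_\nu(\ell)p_\ell\in\QQ^d$ are more than $d$ in number, so
some non-trivial combination $\delta=\sum_\nu\alpha_\nu\delta_\nu$ satisfies
$\sum_\ell\delta(\ell)p_\ell=0$.

Take a topmost $\nu$ with $\alpha_\nu\ne0$. Then
$\delta(\nu_1)=\alpha_\nu=-\delta(\nu_2)$, so $\delta$ takes a negative
value. Let $\eta$ be the largest rational with $w+\eta\delta\ge0$. Then
$w+\eta\delta$ is a flow satisfying (\ref{eq:x}) with fewer nodes of
positive weight, a contradiction.
\qed
\end{proof}

\subsection{Computation of $\Pt(q)$}

Cutting a derivation below its splits leaves pieces in which only one
positive weight occurs. We generate these pieces with a context-free
grammar. It has non-terminals $q^1$ (positive weight) and $q^0$ (weight
zero) for each state $q$, and the following productions:
\[
\begin{array}{l@{\qquad}l}
\tau=(\lambda_\tau\to q): & q^1\to a_\tau,\qquad q^0\to b_\tau;\\[2pt]
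q_1+q_2\to q: & q^1\to q_1^1q_2^1,\qquad q^0\to q_1^0q_2^0;\\[2pt]
\sigma=(q_1\sqcup q_2\to q): &
 q^1\to q_1^1q_2^0 \ \mid\ q_1^0q_2^1\ \mid\ c_\sigma,\qquad
 q^0\to q_1^0q_2^0.
\end{array}
\]
The letter $c_\sigma$ marks a split. The letters $b_\tau$ are needed because
a leaf of weight zero still contributes its recession cone. Let $\Par(q)$
be the Parikh image of the language of $q^1$.

\begin{definition}[Skeleton]
A {\em skeleton} for $q$ consists of a number $k\le d$ and, for
$h=1,\dots,k$, a join transition $\sigma_h$ and an index
$\pi(h)\in\{0,\dots,2h-2\}$. We put $r_0=q$, and we let $r_{2h-1},r_{2h}$
be the two arguments of $\sigma_h$.
\end{definition}

\begin{proposition}[Decomposition]\label{prop:dec}
We have $x\in\Pt(q)$ iff there are a skeleton for $q$, rationals $\mu_i>0$
and vectors $n^i\in\Par(r_i)$, for $0\le i\le2k$, such that:
\begin{enumerate}
\item[(a)] $\mu_0=1$, and $\mu_{\pi(h)}=\mu_{2h-1}+\mu_{2h}$ for all $h$;
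\item[(b)] for all $i$ and $\sigma$, $n^i(c_\sigma)$ is the number of $h$
with $(\pi(h),\sigma_h)=(i,\sigma)$;
\item[(c)] $x\in\sum_{\tau\in U}\bigl(\sum_i\mu_in^i(a_\tau)\bigr)*\lambda_\tau$,
where $U$ is the set of $\tau$ with
$\sum_i\bigl(n^i(a_\tau)+n^i(b_\tau)\bigr)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x\in\Pt(q)$. By Lemma~\ref{lem:splits}, $x\in[w]$ for a flow $w$ with
$k\le d$ splits on a derivation for $q$. Number the splits $1,\dots,k$,
ancestors first, and remove the two edges below each of them. Let piece $0$
be the component of the root, and let pieces $2h-1$ and $2h$ be rooted at
the children of split $h$. Then split $h$ lies in a piece
$\pi(h)\le2h-2$. Let $\sigma_h$ be its transition.

Let $\mu_i>0$ be the weight of the root of piece $i$. Then (a) holds. Every
node of this piece has weight $\mu_i$ or $0$. Marking these two kinds of
nodes with $1$ and $0$ turns the piece into a parse tree from $r_i^1$. Its
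Parikh vector $n^i$ satisfies (b). If we group the leaves by transition,
using (\ref{eq:group}), we see that $[w]$ is the set in (c).

Conversely, choose for each $i$ a parse tree from $r_i^1$ with vector $n^i$.
By (b), its nodes producing $c_\sigma$ can be numbered bijectively by the
$h$ with $(\pi(h),\sigma_h)=(i,\sigma)$. Start with tree $0$. For
$h=1,\dots,k$, attach trees $2h-1$ and $2h$ below node $h$, which is
already present because $\pi(h)\le2h-2$. The result is a derivation for
$q$. In tree $i$, give weight $\mu_i$ to the nodes marked $1$ and weight $0$
to the others. By (a) this is a flow $w$, and $[w]$ is again the set in (c).
Hence $x\in\Pt(q)$ by Lemma~\ref{lem:splits}.
\qed
\end{proof}

Condition (c) is not linear. However, the vector $n^i$ is multiplied by
$\mu_i$ and by no other weight, so we can take $\mu_in^i$ as the unknown.

\begin{theorem}[From automata to formulas]\label{th:formula}
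Given a polyhedral LTA and a state $q$, one can compute in polynomial time
a $\sd$-formula that defines $\Pt(q)$.
\end{theorem}

\begin{proof}
By Fact~\ref{f:parikh} and Lemma~\ref{lem:scale}(1), we can compute for each
state $r$ a $\sd$-formula $\Piece_r(\mu,y)$ stating that $0<\mu\le1$ and
$y\in\mu\Par(r)$. We quantify existentially over $\mu_i$, $y^i$,
$u_{h,i,\sigma}$ and $z_\tau$. Here $0\le i\le2d$ and $1\le h\le d$, while
$\sigma$ and $\tau$ range over the join and lambda transitions. Write
$Y_\tau=\sum_iy^i(a_\tau)$ and $N_\tau=Y_\tau+\sum_iy^i(b_\tau)$. The
formula is the conjunction of the following conditions.
\begin{enumerate}
\item $\mu_0=1$ and $\Piece_q(\mu_0,y^0)$.
\item For each $h$, one of two cases holds.
 \begin{itemize}
 \item The index $h$ is {\em idle}: $\mu_{2h-1}$, $\mu_{2h}$, $y^{2h-1}$,
 $y^{2h}$ and all $u_{h,\cdot,\cdot}$ are zero.
 \item It {\em selects} some $i\le2h-2$ and some
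 $\sigma=(r\sqcup r'\to r'')$: we have
 $u_{h,i,\sigma}=\mu_i=\mu_{2h-1}+\mu_{2h}$, all other $u_{h,\cdot,\cdot}$
 are zero, and $\Piece_r(\mu_{2h-1},y^{2h-1})$ and
 $\Piece_{r'}(\mu_{2h},y^{2h})$ hold.
 \end{itemize}
\item $y^i(c_\sigma)=\sum_hu_{h,i,\sigma}$ for all $i$ and $\sigma$.
\item $x=\sum_\tau z_\tau$ and, for each $\tau$, either $N_\tau=0$ and
$z_\tau=0$, or $N_\tau>0$ and $z_\tau\in Y_\tau*\lambda_\tau$.
\end{enumerate}
This formula has polynomial size.

Given the data of Proposition~\ref{prop:dec}, put $y^i=\mu_in^i$. Let each
$h\le k$ select $(\pi(h),\sigma_h)$, and let the other indices be idle. By
(a), all $\mu_i$ are at most $1$, so the formula is satisfied.

Conversely, take a satisfying assignment and delete the idle indices with
their pieces. A selected piece $i$ has $\mu_i>0$, so it is not deleted.
After renumbering in order, the selections form a skeleton. Put
$n^i=y^i/\mu_i$. Conditions 1 and 2 give $n^i\in\Par(r_i)$ and (a).
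Condition 3, divided by $\mu_i$, gives (b). Condition 4 gives (c).
\qed
\end{proof}

\subsection{Expressiveness}

\begin{definition}[Section]
A set $X\subseteq\QQ^k$ is a {\em section} of an LTA of dimension $k+m$ if
$X=\{x:(x,0)\in\Pt(q)\}$ for one of its states $q$. The last $m$
coordinates are called {\em auxiliary}.
\end{definition}

By Theorem~\ref{th:formula}, every section is defined by a $\sd$-formula.
The converse holds too.

\begin{theorem}[From formulas to automata]\label{th:automaton}
Given a $\sd$-formula, one can compute in polynomial time a simple LTA that
has the defined set as a section. Its dimension depends only on the shape
of the formula, and not on its coefficients.
\end{theorem}

\begin{proof}
We first list closure properties of sections of simple LTA.
\begin{itemize}
\item {\em Linear images.} A linear map $L$ commutes with $+$ and $\sqcup$.
Applying it to all labels therefore turns $\Pt(q)$ into $L(\Pt(q))$. For a
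section, extend $L$ by the identity on the auxiliary coordinates.
\item {\em Sums and unions.} Give the two automata disjoint states and
disjoint auxiliary coordinates, padding labels with zeros. For the sum, add
a new state $q$ and $q_1+q_2\to q$. For the union, let a new state receive a
copy of each transition into $q_1$ or $q_2$. Cartesian products are sums of
linear images.
\item {\em Restriction.} We pass from $X$ to $\{x:(x,0)\in X\}$ by declaring
more coordinates auxiliary.
\item {\em Intersections.} The set $X\cap Y$ is the restriction of
$\{(x,x):x\in X\}+\{(0,-y):y\in Y\}$.
\end{itemize}
Single points are sections, and so is the set $G$ of Example~\ref{ex:fan}.
The second projection of $G$ is $\QQ_{\ge0}$. We then obtain
$\QQ=\QQ_{\ge0}\cup-\QQ_{\ge0}$ and
$\QQ_{>0}=\QQ_{\ge0}+\{\mu:(\mu,1)\in G\}$. The relation $\sd$ is the union
of the four images of $G$ under changes of sign.

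Put the formula in prenex form, with $k$ variables in all. Each of its
constraints defines a set $f^{-1}(Y)\subseteq\QQ^k$, where $f$ is affine and
$Y$ is $\QQ_{\ge0}$, $\QQ_{>0}$ or $\sd$. This set is the restriction of
\[
\{(x,f(x)):x\in\QQ^k\}+\{(0,-y):y\in Y\},
\]
and the first summand is a translate of a linear image of $\QQ^k$.
Connectives are unions and intersections, and the quantifiers are a
projection.

Each constraint costs $O(k)$ transitions. Each connective adds at most $k$
coordinates and one state. The transitions into that state are at most as
many as the transitions built for the constraints, plus one. The maps used
for connectives and quantifiers only copy, negate, pad or delete
coordinates, so numbers do not grow. No step lets the number of coordinates
depend on a coefficient.
\qed
\end{proof}

\subsection{Complexity}

\begin{theorem}[One atom]\label{th:complexity}
Consider the following problems for polyhedral LTA: is $x\in\Pt(q)$? Is
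$t\in\Lang(\A)$? Is $\Lang(\A)\cap\Lang(\B)$ non-empty?
\begin{enumerate}
\item If $d$ is part of the input, each problem is polynomial-time
equivalent to truth of EPAD sentences, and hence NEXP-complete. Hardness
holds for simple LTA.
\item For every fixed $d\ge1$, each problem is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemma~\ref{lem:scale}(2), we may work with $\sd$-sentences. The first
problem reduces to them by Theorem~\ref{th:formula}. Conversely,
Theorem~\ref{th:automaton} turns a sentence into a simple LTA with
$0\in\Pt(q)$ iff the sentence is true. Each of the three problems is a
special case of the next, so it remains to express the third.

Call a pair $(q,q')$ of states of $\A$ and $\B$ {\em compatible} if
$\Pt(q)\cap\Pt(q')\ne\emptyset$. The languages meet iff some pair of final
states is reachable from compatible pairs in the product of the passive
transitions. If there are $K$ pairs, this takes at most $K$ rounds.
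Introduce a $\{0,1\}$-valued variable for each pair and each round
$0,\dots,K$. A variable of round $0$ may be $1$ only if its pair is
compatible, which Theorem~\ref{th:formula} expresses. A variable of a later
round may be $1$ only if its pair is marked in the previous round, or is the
target of a product transition whose arguments all are. Finally, we require
some pair of final states to be marked in round $K$.

(2) For hardness, sum states with the values $\{0,c_j\}$; this encodes
{\sc Subset Sum}. For the upper bound it is enough to treat the first
problem. Indeed, we can guess a set of compatible pairs, and $(q,q')$ is
compatible iff $0\in\Pt(q'')$ for a new state with $q-q'\to q''$.

As $d$ is fixed, we can compute generators of each label. Using joins and
new states, we may then assume that $\lambda_\tau=p_\tau+C_\tau$ with
$p_\tau$ a point and $C_\tau$ a cone. After scaling $x$ and all labels,
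$p_\tau\in\ZZ^d$. Condition (c) of Proposition~\ref{prop:dec} becomes
\[
x-\textstyle\sum_i\mu_iv_i\in C,\qquad
v_i=\sum_\tau n^i(a_\tau)\,p_\tau\in\ZZ^d,\qquad C=\sum_{\tau\in U}C_\tau .
\]
Guess the skeleton and the support of each $n^i$. This fixes $C$, for which
we compute constraints. By Fact~\ref{f:parikh}, the condition that $v_i$
comes from a vector $n^i\in\Par(r_i)$ with this support and satisfying (b)
is an existential Presburger formula of polynomial size.

For each $i$, guess one disjunct $\exists u\,(Au\le Bv_i+c)$ of the
disjunctive normal form of that formula. Guess $D$ and $e$ of the size given
by Fact~\ref{f:affine}, and let $M$ be a common denominator of the entries
of $D$. Guess $v_i^\circ\in\{0,\dots,M-1\}^d$ and check that
$D(Bv_i^\circ+c)+e$ is integral. Replace the condition on $v_i$ by
\[
v_i\in v_i^\circ+M\ZZ^d
\quad\text{and}\quad
A\bigl(D(Bv_i+c)+e\bigr)\le Bv_i+c .
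\]
The new condition implies the old one. By Fact~\ref{f:affine}, every $v_i$
that satisfies the old condition satisfies the new one for some guess.

Now substitute $y_i=\mu_iv_i$. Since $\mu_i>0$, the inequalities become
linear in $(\mu_i,y_i)$. The congruence becomes the $d$ divisibilities
$M\mu_i\mid y_{i,j}-\mu_iv^\circ_{i,j}$. Together with (a) and
$x-\sum_iy_i\in C$, we obtain a conjunction with at most $(2d+1)(d+1)$
rational variables and $(2d+1)d$ divisibilities. We clear denominators as in
Lemma~\ref{lem:scale} and apply the last part of Fact~\ref{f:epad}.
\qed
\end{proof}

\section{A running example}\label{sec:example}

Consider the simple LTA of dimension $2$ with the transitions
\[
(1,0)\to u,\quad u+u\to u,\quad (0,4)\to v,\quad (0,2)\to e,\quad
v+e\to v,\quad u\sqcup v\to q .
\]
The values of $q$ are the segments from $(a,0)$ to $(0,b)$, where $a\ge1$ is
an integer and $b\in\{4,6,8,\dots\}$.

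\smallskip\noindent\textbf{The formula.}
A point $(x,y)$ with $x,y>0$ needs one split, at the root. The two pieces
below it produce $(a,0)$ and $(0,b)$, with weights $\mu_1$ and $\mu_2$. For
such points, the formula of Theorem~\ref{th:formula} simplifies to
\[
\exists\mu_1,\mu_2>0\,\bigl(\mu_1+\mu_2=1\ \wedge\ \mu_1\sd x\ \wedge\
\mu_2\sd y/2\ \wedge\ y\ge4\mu_2\bigr).
\]

\noindent\textbf{The line $y=1$.}
Here $\mu_2=1/b$ and $\mu_1=(b-1)/b$. For an integer $x\ge1$, we have
$\mu_1\sd x$ iff $b-1$ divides $x$. The number $b-1$ ranges over the odd
integers from $3$ on. Hence
\[
(x,1)\in\Pt(q)\iff x\text{ is not a power of }2,
\]
and $\Pt(q)\cap\ZZ^2$ is not semilinear.

\smallskip\noindent\textbf{Widening.}
Any finite union of polyhedra that contains $\Pt(q)$ contains $(x,1)$ for
all large $x$, by convexity. So every widening of the evaluation accepts all
but finitely many of the points $(2^n,1)$. The formula rejects all of them.

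\section{On the Limits of Exact Evaluation}

\subsection{Two Atoms}

Two points of the same polyhedron give two flows on the same derivation. An
integer is then multiplied by two different weights, and the substitution
behind Theorem~\ref{th:formula} is no longer possible. The next theorem
shows that no other method can succeed. Let $e_1,e_2$ be the first two unit
vectors.

\begin{theorem}[Two atoms]\label{th:two}
For every recursively enumerable $S\subseteq\NN$, there is a simple LTA with
a state $q$ such that, for all $\kappa\in\NN$,
\[
q\text{ covers }\ \kappa e_1\sqcup e_2\iff\kappa\in S .
\]
In particular, for some fixed simple LTA, deciding whether $q$ covers the
join of two given atoms is $\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
Take the system of Fact~\ref{f:mrdp}. By naming subterms and copying
variables, we may assume that it consists of linear equations and of {\em
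product equations} $n_in_j=n_l$, and that no variable has more than one
occurrence in the product equations. For $n\in\NN^k$, put
\[
Z(n)=\{(\mu,y)\in[0,1]^k\times\QQ^k : y_i=\mu_in_i\text{ for all }i\}.
\]
Define two subsets of $\QQ^{2k}\times\QQ$. The set $Y_0$ consists of the
points $(-\mu,-y,y_1)$ such that $\mu=(1,\dots,1)$ and $y$ satisfies the
linear equations. The set $Y_1$ consists of the points $(-\mu,-y,0)$ such
that, for each product equation $n_in_j=n_l$,
\begin{equation}\label{eq:prod}
\mu_i=\mu_l>0,\qquad \mu_j=y_i,\qquad y_j=y_l .
\end{equation}
We claim the following.
\begin{enumerate}
\item[(i)] Some $v\in Z(n)$ has $(-v,\kappa)\in Y_0$ iff $n$ satisfies the
linear equations and $n_1=\kappa$.
\item[(ii)] Some $v\in Z(n)$ has $(-v,0)\in Y_1$ iff $n$ satisfies the
product equations.
\end{enumerate}
Claim (i) holds because $\mu=(1,\dots,1)$ forces $y=n$. For (ii),
condition (\ref{eq:prod}) gives $\mu_in_in_j=y_j=y_l=\mu_in_l$ with
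$\mu_i>0$. Conversely, if $n_in_j=n_l$, take $\mu_i=\mu_l=1/(n_i+1)$ and
$\mu_j=n_i/(n_i+1)$. These choices do not conflict, since the product
equations share no variable.

By Theorem~\ref{th:automaton}, $Y_0$ and $Y_1$ are sections of disjoint
simple LTA, at states $r_0$ and $r_1$. By padding, both have the same number
$m$ of auxiliary coordinates. We work in
$\QQ^{2k}\times\QQ\times\QQ^m\times\QQ$ and call the last coordinate the
{\em height}. Append a zero to all labels and add a constant point. This
gives states $r'_h$, for $h=0,1$, whose values are the sets
$P_h\times\{h\}$ with $P_h\in\Val(r_h)$. Summing $k$ copies of
Example~\ref{ex:fan}, each in its own two coordinates, gives a state $z$
whose values are the sets $Z(n)\times\{0\}$ with $n\in\NN^k$. Add new states
$r,q$ and the transitions
\[
r'_0\sqcup r'_1\to r,\qquad z+r\to q .
\]

The values of $q$ are the polytopes
\[
W=Z(n)\times\{0\}+\conv\bigl(P_0\times\{0\}\cup P_1\times\{1\}\bigr),
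\]
where $n$, $P_0$ and $P_1$ are chosen independently. The join is a plain
convex hull because $P_0$ and $P_1$ are bounded. So the part of $W$ at
height $h\in\{0,1\}$ is $Z(n)\times\{0\}+P_h\times\{h\}$. Put
$a=(0,\kappa,0,0)$ and $b=(0,0,0,1)$. Then $a\in W$ iff
$(-v,\kappa,0)\in P_0$ for some $v\in Z(n)$, and $b\in W$ iff
$(-v',0,0)\in P_1$ for some $v'\in Z(n)$.

For a given $n$, we can therefore choose $P_0$ and $P_1$ with $a,b\in W$ iff
the conditions of (i) and (ii) both hold. Thus $q$ covers $a\sqcup b$ iff
$\kappa\in S$. A permutation of the coordinates turns $a$ into $\kappa e_1$
and $b$ into $e_2$. Finally, covering is in $\Sigma^0_1$, since derivations
can be enumerated.
\qed
\end{proof}

The contrast between one atom and two can be stated without lattices.

\begin{corollary}
Consider regular tree languages of expressions built with $+$ and $\max$
from finitely many rational linear forms in $\xi_1,\dots,\xi_d$. It is
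NEXP-complete to decide whether such a language contains an expression that
is everywhere at least $\xi_1$. For some fixed $d$, it is undecidable
whether it contains one that is everywhere at least $\max(\xi_1,\xi_2)$.
\end{corollary}

\begin{proof}
Read a linear form as a point and $\max$ as $\sqcup$. An expression then
denotes the support function $\xi\mapsto\max_{x\in P}\xi\cdot x$ of its
value $P$. Inclusion of polytopes is the pointwise order of their support
functions. So the two questions ask whether a simple LTA covers $e_1$, and
whether it covers $e_1\sqcup e_2$. For the first, apply
Theorem~\ref{th:complexity} after a translation. For the second, apply
Theorem~\ref{th:two} with $\kappa\ge1$, and divide the first coordinate of
all labels by $\kappa$.
\qed
\end{proof}

\subsection{Universality and Inclusion}

\begin{theorem}[Universality]\label{th:univ}
For some fixed $d$, deciding whether $\Pt(q)=\QQ^d$ for a simple LTA of
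dimension $d$ is $\Pi^0_1$-complete. So are inclusion and equality of the
languages of LTA of dimension $d$.
\end{theorem}

\begin{proof}
These problems are in $\Pi^0_1$ because membership is decidable. The first
is a special case of the others, so we show that it is hard. Let $S$ be
$\Sigma^0_1$-complete. With $T(u)=u(u+1)$, we have
$2uv=T(u+v)-T(u)-T(v)$. We may therefore assume that the system of
Fact~\ref{f:mrdp} consists of linear equations and equations
$n_j=T(n_i)$. Let $E_\kappa$ be this system together with $n_1=\kappa$.

\smallskip\noindent{\em Coding tuples by rationals.}
For $r=a/b\in(0,1]$ in lowest terms, put $\beta_i(r)=b\bmod(1+ia)$ for
$i=1,\dots,k$. Every $n\in\NN^k$ is of the form $\beta(r)$. Indeed, let $a$
be a multiple of $k!$ larger than all $n_i$. The numbers
$a,1+a,\dots,1+ka$ are pairwise coprime. By the Chinese remainder theorem,
some $b\ge a$ satisfies $b\equiv1\pmod a$ and $b\equiv n_i\pmod{1+ia}$ for
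all $i$. Let
\[
X_\kappa=\QQ\setminus\{r\in(0,1]:\beta(r)\text{ is a solution of }E_\kappa\}.
\]
Then $X_\kappa=\QQ$ iff $\kappa\notin S$.

\smallskip\noindent{\em Defining $X_\kappa$.}
The cases $r\le0$ and $r>1$ are linear, so let $r=a/b\in(0,1]$. The
condition
\[
\varepsilon>0\ \wedge\ \varepsilon\mid1\ \wedge\ \varepsilon\mid r\ \wedge\
\exists u,v\,(1\mid u\wedge r\mid v\wedge\varepsilon=u+v)
\]
says that $\varepsilon$ is the positive generator of $\ZZ+\ZZ r$, that is,
$\varepsilon=1/b$. The conditions $0\le y_i<\varepsilon+ir$ and
$\varepsilon+ir\mid1-y_i$ then say that $y_i=\varepsilon\beta_i(r)$.

It remains to say that some equation fails. For a linear equation, this is
a disjunction of two strict inequalities in $y$ and $\varepsilon$. For
$n_i>0$, the number $T(n_i)$ is the least common multiple of $n_i$ and
$n_i+1$. So $n_j=T(n_i)$ fails iff either $y_i=0<y_j$, or $y_i>0$ and
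\[
y_j=0\ \vee\ y_i\nmid y_j\ \vee\ y_i+\varepsilon\nmid y_j\ \vee\
\exists w\,(0<w<y_j\wedge y_i\mid w\wedge y_i+\varepsilon\mid w).
\]
We remove $\nmid$ by (\ref{eq:nmid}). All the divisors used lie in
$[0,k+1]$, so each $s\mid t$ can be written
$\frac{s}{k+1}\sd\frac{t}{k+1}$. This gives a $\sd$-formula for $X_\kappa$,
in which $\kappa$ occurs only as a coefficient. By
Theorem~\ref{th:automaton}, $X_\kappa$ is the section of a simple LTA at a
state $q_1$, in a dimension $d=1+m$ that does not depend on $\kappa$.

\smallskip\noindent{\em Filling the rest of the space.}
The set $\ZZ\times(\ZZ^m\setminus\{0\})$ is a finite union of sets
$p_0+\NN p_1+\dots+\NN p_l$. So it is the set of values of a state that uses
only points and sums. Join that state with the origin, and call the result
$q_2$. Every rational point has a positive integer multiple that is
integral. Hence $\Pt(q_2)$ consists of the origin and of all $(r,u)$ with
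$u\ne0$. Since $0\in X_\kappa$, we have $\Pt(q_1)\cup\Pt(q_2)=\QQ^d$ iff
$X_\kappa=\QQ$, that is, iff $\kappa\notin S$.
\qed
\end{proof}

\subsection{Intervals, Boxes and Octagons}

Both undecidability results need infinitely many constraint directions. Let
$\Gamma\subseteq\ZZ^d$ be a finite set that spans $\QQ^d$ and satisfies
$\Gamma=-\Gamma$. The {\em template lattice} $\Lambda_\Gamma$ consists of
the polyhedra defined by constraints $\gamma\cdot x\le c$ with
$\gamma\in\Gamma$. Its operations return the least such polyhedron that
contains the sum, the difference or the union. Intervals, boxes and octagons
are of this form. For them, Parikh's theorem is enough.

\begin{proposition}\label{prop:template}
For LTA over $\Lambda_\Gamma$ with $+$, $-$ and $\sqcup$, covering of a
given lattice element and inclusion of languages are decidable.
\end{proposition}

\begin{proof}
Remove differences as before. Put
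$h_\gamma(P)=\sup_{x\in P}\gamma\cdot x$. For $\gamma\in\Gamma$, the map
$h_\gamma$ turns sums into sums and joins into maxima. Moreover,
$\lambda\subseteq P$ iff $h_\gamma(\lambda)\le h_\gamma(P)$ for all
$\gamma\in\Gamma$.

Consider the grammar with non-terminals $(q,I)$, where $I\subseteq\Gamma$. A
sum passes $I$ to both arguments. A join divides $I$ between its arguments.
A lambda transition $\tau$ produces the letter $(\tau,I)$. A parse tree from
$(q,\Gamma)$ is a derivation $\theta$ for $q$ in which each direction
chooses one side of each join that it reaches. Its Parikh vector $n$
satisfies
\[
H_\gamma(n):=\textstyle\sum_{\tau,\ I\ni\gamma}n(\tau,I)\,h_\gamma(\lambda_\tau)
\ \le\ h_\gamma(\val(\theta)),
\]
with the convention $0\cdot\infty=0$. Equality holds for all $\gamma$ when
each direction always chooses a maximal side. So $q$ covers $\lambda$ iff
some Parikh vector $n$ has $h_\gamma(\lambda)\le H_\gamma(n)$ for all
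$\gamma$.

By Fact~\ref{f:parikh}, after a case distinction on infinite terms, this is
a formula of linear arithmetic with integer and rational variables. That
theory is decidable by quantifier elimination~\cite{Wei}. Taking for
$\lambda$ a variable point defines $\Pt(q)$ in it. Given two automata, we
can thus compute the non-empty cells of the partition of $\QQ^d$ generated
by their sets $\Pt(q)$. With one constant symbol for each cell, inclusion
becomes inclusion of ordinary tree automata.
\qed
\end{proof}

\section{Conclusion and Future work}

We have determined what an LTA over convex polyhedra recognizes when sums,
differences and joins are evaluated without widening. The answer is an
existential arithmetic with divisibility, so such an automaton can be tested
exactly against an automaton of bad states. The restriction to atoms, made
in~\cite{GLLM} for other reasons, is what keeps membership decidable: the
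join of two atoms already encodes Hilbert's tenth problem.

The dimensions in Theorems~\ref{th:two} and~\ref{th:univ} come from
universal Diophantine systems and are large. Both problems are decidable in
dimension $1$ by Proposition~\ref{prop:template}, and we do not know whether
they are decidable in the plane. We also leave open for which rewriting
systems a completion algorithm can use exact evaluation, given that it
cannot rely on a general test for covering or inclusion.

\end{document}
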